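\documentclass[letterpaper]{article}

\usepackage{times}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\POA}{POA(\boldsymbol{v},\boldsymbol{\alpha})}
\newcommand{\advH}{\mathsf{H}}
\newcommand{\advM}{\mathsf{M}}
\newcommand{\advL}{\mathsf{L}}

\begin{document}

\title{Computing the Pure Price of Anarchy of a Generalized Second Price Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Generalized Second Price auction (GSP) with complete information and conservative bidders, the pure Price of Anarchy (POA) has been studied mainly in the worst possible market. We ask how to compute it for a \emph{given} market, that is, for given values and click-through rates, and obtain three results. (1) An equilibrium ranking remains an equilibrium ranking when any suffix is sorted by value. All equilibrium rankings can be listed with polynomial delay, and one can decide in polynomial time whether they are all efficient. (2) The pure POA can be computed within a factor $1+\varepsilon$ in time $(1/\varepsilon)^{O(1/\varepsilon)}$ times a fixed polynomial, by testing a list of rankings that does not depend on the values or the click-through rates. (3) This is close to the best possible. The exact problem is strongly NP-hard, every such list needs $(1/\varepsilon)^{\Omega(1/\varepsilon)}$ rankings once there are $1/\varepsilon$ slots, and under the Exponential Time Hypothesis no algorithm achieves time $2^{o(1/\varepsilon)}$ times a polynomial.
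\end{abstract}

\section{Introduction}
In the Generalized Second Price auction (GSP), a search engine ranks advertisers by their bids and charges each of them the next bid for every click. The auction always has an efficient pure Nash equilibrium \cite{eos,varian}, but it may also have inefficient ones. The pure Price of Anarchy (POA) compares the optimal welfare with the welfare of the worst pure equilibrium, under the standard assumption that advertisers are conservative, meaning that they do not bid above their values.

A series of papers has bounded this ratio over all markets. Paes Leme and Tardos \cite{lt} introduced a necessary condition for equilibrium, called weak feasibility, and derived the bound 1.618. Lucier and Paes Leme \cite{ll} found the value 1.259 for three slots, and Caragiannis et al.\ \cite{jet} proved the upper bound 1.282 for any number of slots. Ding, Wu, Qin and Liu \cite{ding} treated four slots and the cyclic ranking. They pointed to two obstacles to going further: weak feasibility admits rankings that are not equilibria, and the rankings are too numerous to examine one by one.

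The same obstacles arise when a search engine asks how much welfare it can lose on a particular keyword. A worst-case constant does not distinguish a market in which every equilibrium is efficient from one that can lose a fifth of its welfare. The closest work on this question is by Thompson and Leyton-Brown \cite{tlb}, who discretize the bids and find the best and worst equilibria of sampled markets with algorithms that take exponential time in the worst case. Optimizing over equilibria is known to be hard in bimatrix games \cite{gz} and in autobidding markets with many auctions \cite{agps}. For a single GSP auction, we know of no earlier approximation scheme or hardness result for the worst equilibrium.

We give both. Theorem~\ref{thm:sort} describes the structure of the set of equilibrium rankings. Theorem~\ref{thm:scheme} uses it to show that, for any fixed accuracy, a constant number of rankings suffices to find a nearly worst exact equilibrium of every market with $n$ slots, however large $n$ is. Theorem~\ref{thm:hard} shows that the exact problem is strongly NP-hard and that our number of rankings is optimal up to a constant factor in the exponent. Under the Exponential Time Hypothesis (ETH), the running time is also optimal up to a logarithmic factor in the exponent.

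\section{Preliminaries}
A \emph{market} has $n$ advertisers with values $v_1\geq\cdots\geq v_n\geq0$ and $n$ slots with click-through rates (CTRs) $\alpha_1\geq\cdots\geq\alpha_n\geq0$, where $\alpha_1v_1>0$. Zero entries account for unequal numbers of slots and advertisers. In computational statements the entries are rational, and $N$ is the length of their binary encoding.

A ranking is a permutation $\pi$ that places advertiser $\pi(k)$ in slot $k$. We index values and bids by slots: $w_k=v_{\pi(k)}$ is the value of the advertiser in slot $k$, $b_k$ is her bid, and $b_{n+1}=0$. The pair $(\pi,\boldsymbol b)$ is an \emph{equilibrium} if the bids are ordered and conservative and nobody gains by moving up or down \cite{varian,lt}:
\begin{align}
&b_1\geq\cdots\geq b_n\geq0,\qquad b_k\leq w_k &&\text{for all }k,\tag{B}\\
&\alpha_k(w_k-b_{k+1})\geq\alpha_j(w_k-b_j)&&\text{for }j<k,\tag{U}\\
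&\alpha_k(w_k-b_{k+1})\geq\alpha_j(w_k-b_{j+1})&&\text{for }j>k.\tag{D}
\end{align}
As usual, tied bids may be ranked in any order. We call $\pi$ an \emph{equilibrium permutation} if such a vector $\boldsymbol b$ exists. For a given $\pi$ this is a linear program, so it can be tested in polynomial time. The identity is always an equilibrium permutation \cite{eos,varian}.

Three simple facts are used throughout. Inequality (U) remains true if $w_k$ is lowered. Inequality (D) remains true if $w_k$ is raised. Under (B), all utilities are nonnegative and (U) also holds for $j=k$.

Let $SW(\pi)=\sum_k\alpha_kw_k$ and $OPT=\sum_k\alpha_kv_k$. Writing $SW_{\min}$ for the least welfare of an equilibrium permutation, the pure POA of the market is
\[
\POA=\frac{OPT}{SW_{\min}}.
\]
To \emph{approximate} a quantity $z$ within a factor $\rho$ is to output a number in $[z/\rho,z]$.

\section{Equilibrium Permutations of GSP}
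For a permutation $\pi$, let $W_k=\max_{l\geq k}w_l$. At most $k-1$ values exceed $W_k$, so $v_k\leq W_k$. The first lemma says that nobody ranked at or below slot $k$ would want to move up if she were given that slot.

\begin{lemma}\label{lem:up}
In an equilibrium, $\alpha_k(x-b_{k+1})\geq\alpha_j(x-b_j)$ for all $j\leq k$ and $x\leq W_k$.
\end{lemma}
\begin{proof}
It suffices to consider $x=W_k$. Let $x=w_l$ with $l\geq k$. Then
\[
\alpha_k(x-b_{k+1})\geq\alpha_l(x-b_{l+1})\geq\alpha_j(x-b_j),
\]
by (D) for slot $k$ with the value raised to $x$, and by (U) for slot $l$.
\end{proof}

The next theorem allows us to sort any suffix of an equilibrium permutation, and at the same time to promote stronger advertisers from the suffix into the prefix.

\begin{theorem}\label{thm:sort}
Let $\pi$ be an equilibrium permutation and let $0\leq K\leq n$. Let $\sigma$ be a permutation whose values $w'_k=v_{\sigma(k)}$ satisfy
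\[
w_k\leq w'_k\leq W_k\quad\text{for }k\leq K,\qquad\text{and}\qquad w'_{K+1}\geq\cdots\geq w'_n.
\]
Then $\sigma$ is an equilibrium permutation.
\end{theorem}
\begin{proof}
Let $\boldsymbol b$ be equilibrium bids for $\pi$. First, we show that $b_k\leq w'_k\leq W_k$ for every $k$. This is clear for $k\leq K$, so let $k>K$. By (B), at most $n-k$ advertisers have values below $b_k$. Since the suffix of $\sigma$ is sorted, $w'_k\geq b_k$. Under $\pi$, at most $k-K-1$ values in the suffix exceed $W_k$. This number cannot be larger under $\sigma$, because no value in the prefix has decreased. Hence $w'_k\leq W_k$.

From now on, (B), (U) and (D) refer to the values $w'$, and we put $w'_{n+1}=0$. The bids $\boldsymbol b$ satisfy (B). They satisfy (U) by Lemma~\ref{lem:up}, and they satisfy (D) for the slots $1,\ldots,K$. Only (D) in the suffix can fail.

Second, for $k=K+1,\ldots,n-1$ in this order, we enforce (D) for the move from slot $k$ to slot $k+1$, while keeping all the conditions obtained so far. Suppose that
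\[
\alpha_k(w'_k-b_{k+1})<\alpha_{k+1}(w'_k-b_{k+2}).
\]
The left side is nonnegative, so $\alpha_{k+1}>0$. Raise $b_{k+2}$ until either the two sides are equal or $b_{k+2}=w'_{k+2}$. Let $\theta\geq0$ be the remaining difference between the two sides, and lower $b_{i+1}$ by $\theta/\alpha_i$ for each $i=1,\ldots,k$. The total payment of each of the first $k$ slots falls by $\theta$, and now
\begin{equation}\label{eq:indiff}
\alpha_k(w'_k-b_{k+1})=\alpha_{k+1}(w'_k-b_{k+2}).
\end{equation}
We check the conditions in turn.

\emph{Condition} (B). No bid exceeds the corresponding value. The bids $b_1,\ldots,b_{k+1}$ remain ordered, since later ones are lowered by at least as much as earlier ones. We have $b_{k+2}\leq w'_{k+2}\leq w'_k$, so \eqref{eq:indiff} gives $b_{k+1}\geq b_{k+2}$. The bid $b_{k+2}$ has not decreased, and the later bids are unchanged.

\emph{Condition} (U). For a slot $l\leq k$, the left side of (U) rises by $\theta$. The right side rises by $\theta\alpha_j/\alpha_{j-1}\leq\theta$, or not at all if $j=1$. For slot $k+1$, combine \eqref{eq:indiff} with (U) for slot $k$ to get
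\[
\alpha_{k+1}(w'_k-b_{k+2})\geq\alpha_j(w'_k-b_j)\qquad\text{for }j\leq k,
\]
and then lower the value from $w'_k$ to $w'_{k+1}$. For a slot $l\geq k+2$, the left side is unchanged, so only a lowered bid $b_j$ could cause a violation. In that case $\theta>0$ and $j\leq k+1$. Thus $b_j\geq b_{k+2}=w'_{k+2}\geq w'_l$, and the right side is at most zero.

\emph{Condition} (D). For a slot $l<k$, the left side rises by $\theta$ and every right side rises by at most $\theta$. All instances of (D) obtained so far are therefore preserved.

When the process ends, adding the inequalities for consecutive slots gives, for $K<k<j$,
\[
\alpha_kb_{k+1}-\alpha_jb_{j+1}\leq\sum_{i=k}^{j-1}(\alpha_i-\alpha_{i+1})w'_i\leq(\alpha_k-\alpha_j)w'_k.
\]
This is (D) in the suffix.
\end{proof}

\begin{corollary}\label{cor:test}
For every market:
\begin{enumerate}
\item An assignment of the first $K$ slots extends to an equilibrium permutation if and only if completing it in order of value gives one. All equilibrium permutations can be listed with polynomial time between consecutive outputs.
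\item Whether $\POA=1$ can be decided in polynomial time.
\end{enumerate}
\end{corollary}
\begin{proof}
The criterion in part 1 is Theorem~\ref{thm:sort} with the prefix unchanged. A depth-first search over prefixes that uses this criterion meets no dead ends, so it solves $O(n^2)$ linear programs between consecutive outputs.

For part 2, take an inefficient equilibrium. By (B) and (D), slots with the same positive CTR have the same price. We may therefore sort the advertisers within each maximal run of equal CTRs, keeping the vector $\boldsymbol b$. No utility changes and no profitable move appears. Condition (B) also survives, because the $i$-th largest value in a run is at least the $i$-th bid of that run.

Let $e$ be the first slot with $w_e<w_{e+1}$. Then $\alpha_e>\alpha_{e+1}$. Keep the advertiser in slot $e$, put an advertiser of value $W_{e+1}$ in slot $e+1$, and fill the other slots in order of value. Call the new values $w'$. Since $w_1\geq\cdots\geq w_{e-1}$, we have $w_k\leq w'_k\leq v_k\leq W_k$ for $k<e$. At most $e-1$ values exceed $W_{e+1}$, so $w'_{e+1}\geq\cdots\geq w'_n$. By Theorem~\ref{thm:sort} with $K=e$, the new permutation is an equilibrium permutation, and it is inefficient. It is determined by $e$ and two advertisers, so it suffices to test $O(n^3)$ permutations.
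\end{proof}

\emph{Remark}: Lucier, Paes Leme and Tardos \cite{llt} showed that, for convex CTRs, revenue is maximized at an efficient equilibrium. Theorem~\ref{thm:sort} makes no claim about revenue, but it applies to all CTRs and can retain an inefficient prefix. It also uses the full equilibrium conditions, whereas the bounds in \cite{lt,jet} use only weak feasibility, namely $\alpha_kw_k\geq\alpha_j(w_k-w_j)$ for $j<k$. On an individual market that relaxation can be far from the truth.\\
\textbf{Example}
Let $\boldsymbol\alpha=(1,\frac12,\frac14,0)$ and $\boldsymbol v=(1,\frac12,2\eta,\eta)$ with $0<\eta<\frac18$. The permutation $(2,1,3,4)$ is weakly feasible, and its ratio $OPT/SW$ tends to $1.25$ as $\eta\to0$. Nevertheless $\POA=1$. Indeed, (U) gives $b_3\geq w_4$, so advertiser 4 is last and $b_3\geq\eta$. Advertiser 3 is in slot 3, since otherwise the occupant of slot 3 would gain by outbidding her. Finally, advertiser 1 would earn less than $\frac12$ in slot 2, and at least $\frac12$ by moving up.

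\section{Pure POA within a Factor $1+\varepsilon$}
Lucier and Paes Leme \cite{ll} proposed to avoid enumeration by showing that one permutation, $(2,3,\ldots,n,1)$, is the worst over all markets. For an individual market no single permutation will do, and we ask instead for a short list. Call a set of permutations of length $n$ an \emph{$\varepsilon$-list} if, for every market with $n$ slots, it contains an equilibrium permutation $\sigma$ with $SW(\sigma)\leq(1+\varepsilon)SW_{\min}$.

\begin{theorem}\label{thm:scheme}
Let $0<\varepsilon\leq\frac12$ and $K=\lceil3/\varepsilon\rceil$. The permutations whose first $\min\{K,n\}$ entries are less than $K^2+K$ and whose remaining entries are increasing form an $\varepsilon$-list of size at most $(K^2+K)^K$. Consequently, in time $(1/\varepsilon)^{O(1/\varepsilon)}N^{O(1)}$ one can find an exact equilibrium with welfare at most $(1+\varepsilon)SW_{\min}$, and so approximate $\POA$ within $1+\varepsilon$.
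\end{theorem}
\begin{proof}
If $n\leq K$, the list contains every permutation. Assume $n>K$, and let $(\pi,\boldsymbol b)$ be a worst equilibrium.

First, we bound the effect of sorting a suffix. Conditions (B), (U) and (D) imply $\alpha_k(w_k-b_{k+1})\geq\alpha_j(w_k-b_j)$ for all $j$ and $k$. Suppose that $\tau$ agrees with $\pi$ in the first $h$ slots. Apply this inequality to each of the other advertisers, with $j$ equal to her slot under $\tau$, and add:
\begin{equation}\label{eq:tail}
SW(\tau)-SW(\pi)\leq\sum_{j>h}\alpha_j(b_j-b_{j+1})\leq\alpha_{h+1}b_{h+1}\leq\frac{SW(\pi)}{h+1}.
\end{equation}
The last step holds because $\alpha_kw_k\geq\alpha_{h+1}b_{h+1}$ for $k\leq h+1$. Taking $h=0$ gives $OPT\leq2SW(\pi)$. From now on, let $\tau$ agree with $\pi$ in the first $K$ slots and be increasing afterwards.

Second, we remove the low-ranked advertisers from the prefix. Suppose that $s$ of the first $K$ entries of $\pi$ are at least $K^2+K$. Then at least $s$ of the $K$ advertisers $K^2,\ldots,K^2+K-1$ lie outside the prefix. Replace those $s$ entries by such advertisers, and sort the new suffix. The result $\sigma$ belongs to the list. Each replacement promotes an advertiser from the suffix whose value is at least that of the advertiser replaced, so $\sigma$ is an equilibrium permutation by Theorem~\ref{thm:sort}.

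Put $l=K^2$. A replacement in slot $k$ raises the welfare of that slot by at most
\[
\alpha_k(v_l-w_k)\leq\alpha_k(v_l-b_k)\leq\alpha_l(v_l-b_{l+1})\leq\alpha_lv_l\leq\frac{OPT}{K^2},
\]
where the second inequality is Lemma~\ref{lem:up} for slot $l$ and $x=v_l\leq W_l$. In each slot after $K$, the value under $\sigma$ is at most the value under $\tau$. Together with \eqref{eq:tail}, this gives
\[
SW(\sigma)\leq SW(\tau)+\frac{OPT}{K}\leq\Bigl(1+\frac3K\Bigr)SW(\pi).
\]
The algorithm solves the linear program of each permutation in the list and returns the feasible one with the least welfare.
\end{proof}

\emph{Remark}: Adding up deviations as in \eqref{eq:tail} is the standard way to bound the POA \cite{ll,jet}, and enumerating a few leading choices is a classical device in approximation schemes \cite{sahni}. The additional step is Theorem~\ref{thm:sort}, which guarantees that the simplified permutation is still an exact equilibrium.

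\section{Hardness of Computing the Pure POA}
Corollary~\ref{cor:test} might suggest that the worst equilibrium can be found exactly in polynomial time. We show that, on the contrary, Theorem~\ref{thm:scheme} leaves little room for improvement. We use two known results. The problem \textsc{3-Partition}, of dividing $3r$ positive integers into $r$ triples of equal sum, is strongly NP-complete \cite{gj}. Under ETH, \textsc{Subset Sum} with $m$ numbers cannot be solved in time $2^{o(m)}$ times a polynomial in the input length \cite{jll}.

\begin{theorem}\label{thm:hard}
The following hold.
\begin{enumerate}
\item Given a market and a rational $\rho$, deciding whether $\POA\geq\rho$ is strongly NP-complete. Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates $\POA$ within $1+\varepsilon$ in time polynomial in $N$ and $1/\varepsilon$.
\item Under ETH, no algorithm does so in time $2^{o(1/\varepsilon)}N^{O(1)}$.
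\item For sufficiently small $\varepsilon$ and all $n\geq1/\varepsilon$, every $\varepsilon$-list has size $(1/\varepsilon)^{\Omega(1/\varepsilon)}$.
\item For every fixed positive integer $c$, it is NP-hard to approximate $\POA-1$ within a factor $2^{n^c}$.
\end{enumerate}
\end{theorem}

All four parts come from one construction. Its input consists of positive integers $r$ and $m$, positive integer sizes $x_1,\ldots,x_{rm}$, and positive integer targets $T_1,\ldots,T_r$ with $\sum_tT_t=\sum_ix_i$. A \emph{solution} divides the sizes into $r$ groups of $m$, with group $t$ summing to $T_t$. We build a market in which a substantial loss requires the two weakest advertisers to be swapped. That swap forces the strongest advertiser into the slot just above them, and she is content there only if the advertisers above her encode a solution.

\paragraph{The market.} Fix an integer $q\geq10$, and put
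\[
n=r(m+1)+3,\qquad X=1+\sum_ix_i,\qquad\Delta=\frac1{100nq^2},\qquad\delta=\frac\Delta X.
\]
There are $rm$ \emph{items}, with values $1-\delta x_i$, and $r$ \emph{guards}, with value $1-\Delta$. Three further advertisers $\advH$, $\advM$ and $\advL$ have values $1$, $1-\frac1q$ and $\frac12$. The last three slots have CTRs
\[
\alpha_{n-2}=\frac{3q}{q+1},\qquad\alpha_{n-1}=2,\qquad\alpha_n=1.
\]
The other slots form $r$ consecutive \emph{blocks} of $m+1$ slots each. For $t=1,\ldots,r$, let
\[
\lambda_t=4q+1-\frac tr,\qquad\kappa_t=\frac3{2\lambda_t}-\delta T_t+(m-1)\Delta,
\]
and let $\gamma_t$ be $(\lambda_t-2)\Delta/\kappa_t$ rounded up to a multiple of $\delta^2$. The CTRs of block $t$ are
\[
\lambda_t+\gamma_t,\quad\lambda_t,\quad\ldots,\quad a_t:=\lambda_t-(m-1)\gamma_t,
\]
decreasing in steps of $\gamma_t$.

Since $\frac1{4q}\leq\kappa_t\leq1$, we have $\delta\leq\gamma_t\leq21q^2\Delta$, and hence $m\gamma_t<\frac1{4r}$. Thus all CTRs in the blocks lie in $[3q,5q]$, the CTR drops by at least $\frac1{2r}$ between consecutive blocks, and $OPT\leq5qn$. The rounding gives $0\leq\kappa_t\gamma_t-(\lambda_t-2)\Delta<\delta^2\leq\gamma_t\delta$, which can be rewritten as
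\begin{equation}\label{eq:gap}
\gamma_t\delta T_t+(a_t-2)\Delta\ \leq\ \frac{3\gamma_t}{2\lambda_t}\ <\ \gamma_t\delta(T_t+1)+(a_t-2)\Delta.
\end{equation}
The market can be constructed in polynomial time, and its entries have the common denominator $r(q+1)/\delta^2$.

Given a permutation and bids, write $d_k=1-w_k$ and $s_k=\alpha_k(1-b_{k+1})$. The utility in slot $k$ is $s_k-\alpha_kd_k$, we always have $s_n=1$, and (D) becomes
\begin{equation}\label{eq:down}
s_k-s_j\geq(\alpha_k-\alpha_j)d_k\qquad\text{for }j>k.
\end{equation}
We also write $\beta=\frac12(1-\frac1q)$, so that $\alpha_{n-2}(1-\beta)=\frac32$.

\begin{lemma}\label{lem:sound}
In every equilibrium with welfare below $OPT-2/q$, each block $t$ contains exactly $m$ items, and their sizes sum to $T_t$.
\end{lemma}
\begin{proof}
We distinguish three cases according to the slot of $\advL$.

\textbf{Case 1}: $\advL$ is in a slot $k\leq n-2$.

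Here $b_k\leq\frac12$ and $w_n\geq\frac9{10}$. Then (U) gives $w_n\geq\alpha_k(w_n-\frac12)\geq\frac{30}{11}\cdot\frac49w_n>w_n$, which is impossible.

\textbf{Case 2}: $\advL$ is in slot $n$.

If $\advM$ were in a block, the advertiser in slot $n-1$ could earn at least $3q(\frac1q-\Delta)>2$ by taking the slot of $\advM$, while her current utility is at most 2. So $\advM$ is in slot $n-2$ or $n-1$. With $\Lambda=\frac12+\sum_{k<n}\alpha_k$, the welfare is at least $\Lambda-\frac3q-5qn\Delta$, whereas $OPT\leq\Lambda-\frac2q$. The difference is less than $2/q$, contrary to the hypothesis.

\textbf{Case 3}: $\advL$ is in slot $n-1$.

By (U) for slot $n$, we have $b_{n-1}\geq w_n/2\geq\beta$. Hence $s_{n-2}\leq\frac32$, with equality only if $\advM$ is in slot $n$. By \eqref{eq:down} for $\advL$, we have $s_{n-1}\geq\frac32$. Therefore
\[
0\geq s_{n-2}-s_{n-1}\geq(\alpha_{n-2}-2)d_{n-2}\geq0.
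\]
It follows that $s_{n-2}=s_{n-1}=\frac32$, that $\advH$ is in slot $n-2$, and that $\advM$ is in slot $n$. The items and guards fill the blocks.

Let $k$ be the first slot of block $t$. Since $\advH$ does not gain by moving to slot $k+1$, we have $\lambda_t(1-b_{k+1})\leq\frac32$. By \eqref{eq:gap},
\begin{equation}\label{eq:upper}
s_k-\tfrac32\leq\frac{3\gamma_t}{2\lambda_t}<\gamma_t\delta(T_t+1)+(a_t-2)\Delta.
\end{equation}
Suppose that slot $p$ of this block holds a guard. Adding \eqref{eq:down} along the slots $k,k+1,\ldots,p,n-1$ gives
\begin{equation}\label{eq:lower}
s_k-\tfrac32\geq\gamma_t\sum_{i=k}^{p-1}d_i+(\alpha_p-2)\Delta.
\end{equation}
If $p$ is not the last slot of the block, then $\alpha_p\geq a_t+\gamma_t$, and \eqref{eq:lower} contradicts \eqref{eq:upper} because $\Delta\geq\delta(T_t+1)$. So guards occupy only last slots. As there are $r$ guards, every block ends with one.

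Now \eqref{eq:upper} and \eqref{eq:lower} show that the sizes in block $t$ sum to less than $T_t+1$, and so to at most $T_t$. Since $\sum_tT_t=\sum_ix_i$, equality holds for every $t$.
\end{proof}

\begin{lemma}\label{lem:complete}
If a solution exists, then there is an equilibrium with distinct bids and welfare at most $OPT-\frac25$.
\end{lemma}
\begin{proof}
Fill block $t$ with the items of group $t$ in nondecreasing order of size, followed by a guard. Put $\advH,\advL,\advM$ in the last three slots, in this order. Exchanging $\advL$ and $\advM$ would raise the welfare by $\frac12-\frac1q\geq\frac25$, so it remains to find equilibrium bids.

Set $b_1=w_1$, $b_{n-1}=\beta$ and $b_n=\frac14$, so that $s_{n-2}=s_{n-1}=\frac32$. For a slot $k$ in block $t$, whose last slot we denote by $e$, define $b_{k+1}$ through
\[
s_k=\tfrac32+(a_t-2)\Delta+\gamma_t\sum_{i=k}^{e-1}d_i.
\]
Then $\frac32<s_k<2$ in the blocks. Moreover,
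\begin{equation}\label{eq:line}
s_j\leq\tfrac32+(\alpha_j-2)\Delta\qquad\text{for all }j\leq n,
\end{equation}
with equality at the guards.

\emph{Condition} (D). Each guard satisfies \eqref{eq:down} by \eqref{eq:line}. An item in slot $k$ satisfies it for $j\leq e$, since $d_i$ is nondecreasing within the block. For $j>e$, add the guard's inequality to the item's inequality for slot $e$, and use $d_k\leq\Delta$. For $\advH$ and $\advL$, \eqref{eq:down} follows from $s_{n-2}=s_{n-1}=\frac32$ and $s_n=1$.

\emph{Conditions} (B) \emph{and} (U). We claim that
\begin{equation}\label{eq:high}
\alpha_j(1-b_j)\leq\tfrac32\qquad\text{for }j\leq n-3.
\end{equation}
For $j=1$, the left side is at most $5q\Delta$. For $j=k+1$, the claim is equivalent to
\[
s_k-\tfrac32\leq\frac{3(\alpha_k-\alpha_{k+1})}{2\alpha_{k+1}}.
\]
If $k$ and $k+1$ both lie in block $t$, the left side is at most $\gamma_t\delta T_t+(a_t-2)\Delta$ and the right side is at least $3\gamma_t/(2\lambda_t)$, so \eqref{eq:gap} applies. If they lie in different blocks, the left side is at most $5q\Delta=\frac1{20nq}$ and the right side is at least $\frac3{20rq}$. This proves \eqref{eq:high}.

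In the blocks we have $\frac3{10q}<s_k/\alpha_k<\frac2{3q}$, so the bids $b_2,\ldots,b_{n-2}$ lie strictly between $1-\frac1q$ and $1-\Delta$. For $j\leq n-3$, \eqref{eq:high} and $s_j>\frac32$ give $b_j>b_{j+1}$. Also $b_{n-2}>\frac12>b_{n-1}>b_n$. Hence the bids are distinct and satisfy (B).

For $j<k\leq n-2$, \eqref{eq:high} gives
\[
\alpha_j(w_k-b_j)\leq\tfrac32-\alpha_jd_k\leq s_k-\alpha_kd_k,
\]
which is (U). The first $n-2$ bids exceed the values of $\advL$ and $\advM$, so neither gains by taking one of those slots. Finally, $\advM$ is indifferent between slots $n$ and $n-1$, because $2(w_n-\beta)=w_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For parts 1--3, take $q=10$. If a solution exists, then $SW_{\min}\leq OPT-\frac25$ by Lemma~\ref{lem:complete}. Every equilibrium whose blocks do not form a solution has welfare at least $OPT-\frac15$ by Lemma~\ref{lem:sound}. Since $OPT\leq50n$,
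\begin{equation}\label{eq:ratio}
\frac{OPT-1/5}{OPT-2/5}>1+\frac1{250n}.
\end{equation}
As $OPT$ is known, approximating $\POA$ within $1+\frac1{250n}$ decides whether a solution exists.

(1) The problem is in NP, since one can guess a permutation and solve its linear program. For hardness, encode \textsc{3-Partition} with $m=3$ and equal targets, and let $\rho=OPT/(OPT-\frac25)$. When the sizes are polynomially bounded, so are all the numbers in the market after clearing the common denominator. The second assertion follows from \eqref{eq:ratio}.

(2) Let $y_1,\ldots,y_m$ and $0\leq Y\leq\sum_iy_i$ be an instance of \textsc{Subset Sum}. Take $r=2$. The sizes are $y_1+1,\ldots,y_m+1$ together with $m$ copies of 1, and the targets are $T_1=Y+m$ and $T_2=\sum_iy_i-Y+m$. A solution exists exactly when some subset of the $y_i$ sums to $Y$. Here $n=2m+5$, so running the supposed algorithm with $\varepsilon=\frac1{250n}$ would solve \textsc{Subset Sum} in time $2^{o(m)}$ times a polynomial.

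(3) Let $r$ be the largest integer with $2r+3\leq\frac1{250\varepsilon}$. Take $m=1$ and $x_i=i$, and let $(T_1,\ldots,T_r)$ be any of the $r!$ orderings of $1,\ldots,r$. In each of these markets, the item of size $i$ is advertiser $i+1$.

Extend the market to $n$ slots by adding zero CTRs and zero values. In an equilibrium, no zero-value advertiser holds a slot with positive CTR, since some positive-value advertiser would then have zero utility and could take that slot for free. The equilibria on the original slots are thus unchanged.

By \eqref{eq:ratio}, an $\varepsilon$-list must contain a permutation that puts advertiser $T_t+1$ in block $t$ for every $t$. Different orderings require different permutations, so the list has at least $r!=(1/\varepsilon)^{\Omega(1/\varepsilon)}$ members.

(4) Use the reduction of part 1 with $q=20\cdot2^{n^c}$, which has polynomially many bits. If a solution exists, then $\POA-1\geq\frac2{5\,OPT}$. Otherwise, Lemma~\ref{lem:sound} and $OPT\leq2SW_{\min}$ give $\POA-1\leq\frac4{q\,OPT}$. The ratio of these bounds is $q/10>2^{n^c}$.
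\end{proof}

\emph{Remark}: The size of the shortest $\varepsilon$-list is thus $(1/\varepsilon)^{\Theta(1/\varepsilon)}$ for $n\geq1/\varepsilon$, with no complexity assumption. For general algorithms, a factor $\log(1/\varepsilon)$ remains between the exponents of our upper and lower bounds. The hard markets have irregularly spaced CTRs, and we do not know whether the exact problem remains hard for convex or geometric CTRs.

\end{document}
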